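# A Short Analysis of the Lowest Label Algorithm for Minimum-cut and Maximum-flow in Closure Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hochbaum's theorem that the lowest label variant of the Lerchs–Grossmann algorithm solves the maximum-closure problem in $O(mn\log n)$ time. Here the graph has $n$ nodes, none isolated, and $m$ arcs, and the node weights are real numbers that are added and compared at unit cost. The algorithm also yields a minimum cut and a maximum flow in the associated closure graph. The earlier analysis keeps the labels monotone along every branch and searches the branches depth first. We need neither step. An argument about a single subtree bounds the number of mergers by $m(n-1)$, however ties are broken. A loop that increments a least counter then selects the mergers, and dynamic trees are used only through their published operations.

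**Keywords:** maximum-closure; minimum-cut; maximum-flow; Lerchs–Grossmann algorithm; dynamic trees

## 1. INTRODUCTION

We revisit the complexity of the algorithm that Lerchs and Grossmann (LG) [12] designed for open-pit mining. In that application the nodes of a graph are blocks of earth, weights are net profits, and an arc $(u,v)$ means that $u$ can be dug only if $v$ is dug too. A set of nodes is *closed* if no arc leaves it.

**Problem Name:** *Maximum-closure Problem*
**Instance:** *A directed graph $G=(V,A)$ with a real weight $b_v$ at each node $v$.*
**Optimization Problem:** *Among the closed sets of nodes, find one of largest total weight.*

The LG algorithm repeatedly merges two trees of a forest along an arc and then splits the result. Hochbaum [9, Theorem 3] showed that choosing the arc by a *lowest label rule* gives running time $O(mn\log n)$. Her proof establishes four invariants of the labels, among them monotonicity along the branches. Monotonicity is used to count the mergers and to guide a depth-first search for the next one. The splits are found by a search routine added to the internal representation of dynamic trees.

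We prove the same theorem, for the same rule, from three observations:

1. The subtree hanging from a merger arc contains only nodes with high labels. Hence the arc cannot leave the forest until the label of its head rises (Lemma 4).
2. Give every node and arc a counter. Repeatedly taking a least counter in the trees of positive weight carries out both the selection and the relabeling (Lemma 5).
3. After a perturbation that leaves the run unchanged, the splits of a merger are the successive record minima of a sequence of distinct numbers. Ordinary path-minimum queries find them (Lemmas 1 and 6).

The only outside result used in the analysis is the general-purpose data structure stated in Section 6.4.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 describes the LG algorithm, and Section 5 shows that it stops only at an optimum. Section 6 proves the complexity bound.

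## 2. THE MAXIMUM-CLOSURE AND MINIMUM-CUT PROBLEMS

### 2.1. Notation

Let $n=|V|$ and $m=|A|$. Loops and repeated arcs can be discarded, and an isolated node is decided by the sign of its weight. We therefore assume that there are none, so that $n/2\le m<n^2$. An addition, subtraction or comparison costs one unit of time.

For $X\subseteq V$, write $b(X)=\sum_{v\in X}b_v$. The sets of nodes of positive and negative weight are $V^+$ and $V^-$. In a rooted forest, $p(v)$ is the parent of $v$, and $T_v$ consists of $v$ and its descendants.

### 2.2. The Closure Graph

Following Picard [14], add a source with an arc of capacity $b_v$ to each $v\in V^+$, and a sink with an arc of capacity $-b_v$ from each $v\in V^-$. Give the arcs of $A$ infinite capacity. The result is the *closure graph*. The cut whose source side consists of the source and $D\subseteq V$ is finite exactly when $D$ is closed. Its capacity is then

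$$b(V^+\setminus D)-b(V^-\cap D)=b(V^+)-b(D). \tag{1}$$

Thus maximum closures correspond to minimum cuts.

## 3. LITERATURE REVIEW

The rule and its bound are due to Hochbaum [9], who drew on the distance labels of Goldberg and Tarjan [7] and the pivot rule of Goldfarb and Hao [8]. She extended the method to general capacities as the pseudoflow algorithm [10]. We take the description of a merger as a push of excess from that work. Hochbaum and Orlin [11] simplified the description of the pseudoflow algorithm and obtained $O(mn\log(n^2/m))$ for its highest label variant, using a new form of depth-first search. Monotone labels remain part of the accounts in [2, Section 2] and [5, Section II-B]. Faster maximum-flow algorithms are known [3, 13], but they do not bound the running time of the LG algorithm.

Several of our ingredients are borrowed:

- Lemma 3 contains the part of the label invariants of [9] that we still need. Lemma 4 takes the place of the monotonicity invariant and Lemma 6 of that paper.
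- Goldberg, Grigoriadis and Tarjan [6] implemented the Goldfarb–Hao rule by extending dynamic trees [15] with a query for the least label in a tree. We use their data structure and their idea of selecting by that query.
- Our arc counters play the role of the current-arc pointers of [7]. Repeatedly saturating and cutting a bottleneck arc is standard [7, 15].
- The perturbation is the classical remedy for degeneracy; compare Cunningham's strongly feasible trees [4].

What is offered as new is the argument for Lemma 4, the exact simulation of the rule in Lemma 5, and the shorter proof that results.

## 4. THE LG ALGORITHM

### 4.1. Normalized Forests and Mergers

The algorithm keeps a rooted spanning forest whose edges are arcs of $A$. Its trees are called *branches*. (In [9] their roots are joined to an artificial root, which we omit.) The arc between $v$ and $p(v)$ is *upward* if it points to $p(v)$, and *downward* otherwise.

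**Definition.** *The forest is **normalized** if, for every nonroot $v$, the arc between $v$ and $p(v)$ is upward exactly when $b(T_v)>0$. A branch and its nodes are **strong** if the branch has positive weight, and **weak** otherwise. An arc of $A$ is **active** if it goes from a strong node to a weak node.*

The algorithm starts from any normalized forest, for instance the one with no arcs. While an active arc exists, it chooses one and calls the following procedure.

**Procedure merge** $(s,w)$

1. Let $x$ be the root of the branch of $s$. Reroot this branch at $s$ and make $s$ a child of $w$.
2. Walk from $x$ to the root of the combined tree. At each nonroot $v$ on the way, if the arc to $p(v)$ is downward and $b(T_v)>0$ in the current forest, delete that arc. Such a deletion is a *split*.

### 4.2. Removing Ties

The weights enter only through tests of the form $b(X)>0$ with $X\neq\emptyset$. Subtracting a sufficiently small $\varepsilon>0$ from every weight changes the outcome of no such test, and so does not change the run. Except in Section 5, we therefore assume that

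$$\text{no nonempty set of nodes has weight } 0. \tag{2}$$

In computations, $\alpha+\beta\varepsilon$ is stored as the pair $(\alpha,\beta)$, and pairs are compared lexicographically.

### 4.3. A Merger as a Push of Excess

In a normalized forest, put flow $|b(T_v)|$ on the arc between $v$ and $p(v)$, and zero on arcs outside the forest. The *excess* $e(v)$ is $b_v$ plus the inflow of $v$ minus its outflow. The net flow from $v$ to $p(v)$ is $b(T_v)$. Hence $e$ vanishes at nonroots, and at a root it equals the weight of the branch.

Conversely, suppose that a flow is positive exactly on the forest arcs and that its excess vanishes at nonroots. Summing $e$ over each $T_v$ shows that the forest is normalized.

After step 1 of a merger, give $(s,w)$ flow zero and let $x=v_0,v_1,\dots,v_q$ be the path to the root. Put $c_0=e(x)>0$. For $i\ge1$, let $c_i$ be the *capacity* of the $i$th arc of the path, defined as $\infty$ if the arc is upward and as its flow if it is downward. Sending flow toward the root increases the flow on upward arcs and decreases it on downward arcs.

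**Lemma 1.** *The finite numbers among $c_0,\dots,c_q$ are distinct. Step 2 splits the $i$th arc exactly when $c_i<\min\{c_0,\dots,c_{i-1}\}$. The resulting forest is normalized, and its flow is obtained by sending $\min\{c_0,\dots,c_i\}$ units across the $i$th arc, for each $i$. Every root created by a split is strong.*

**Proof.** If the $i$th arc is downward, summing $e$ over $T_{v_{i-1}}$ before the walk gives $c_i=c_0-b(T_{v_{i-1}})$. These subtrees are nonempty and strictly nested, so distinctness follows from (2).

Carry the excess of $x$ along the walk, and suppose that $\delta>0$ units arrive at $v_{i-1}$. If the $i$th arc is downward, the current subtree of $v_{i-1}$ has weight $\delta-c_i\ne0$. The arc is therefore split exactly when $c_i<\delta$. In that case send $c_i$ units, which empties the arc and leaves positive excess at the new root $v_{i-1}$. In every other case send all $\delta$ units, which leaves positive flow on the arc. So $\min\{\delta,c_i\}>0$ units arrive at $v_i$. At the end, the flow is positive exactly on the forest arcs and only roots have nonzero excess. ∎

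A strong branch stays unchanged until its own merger, when its root ceases to be a root. Since splits create only strong roots, *a weak root has been a weak root from the start*.

## 5. FLOW ASSIGNMENT AND OPTIMALITY

In this section the weights are the original ones. The flow of Section 4.3 is defined as before, though it may now vanish on some forest arcs.

**Lemma 2.** *Let $S$ be the set of strong nodes of a normalized forest. A feasible flow of value $b(V^+)-b(S)$ in the closure graph can be found in $O(n)$ time. If no arc is active, this flow is maximum, and $S$ is a maximum closure and defines a minimum cut.*

**Proof.** Add saturated source and sink arcs to the flow on the forest. Inflow minus outflow at $v$ is now $e(v)$, which is nonnegative at strong nodes and nonpositive at weak nodes. The forest arcs form an acyclic digraph, so we may order the nodes topologically.

Treat the strong nodes in reverse order, cancelling the surplus of each by lowering the flow on its entering arcs. A surplus never exceeds the inflow, and it is passed only to the source or to strong nodes not yet treated. Symmetrically, treat the weak nodes in forward order, cancelling shortages on leaving arcs.

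The result is a feasible flow. The source arcs of weak nodes and the sink arcs of strong nodes are still saturated, and no flow passes between $S$ and $V\setminus S$. Its value is thus $b(V^+\setminus S)-b(V^-\cap S)=b(V^+)-b(S)$. If no arc is active, $S$ is closed, and by (1) this value equals the capacity of its cut. ∎

## 6. THE COMPLEXITY OF THE LOWEST LABEL RULE

### 6.1. The Rule

Every node $v$ has a label $\ell_v$, initially 1.

**Procedure lowest label**
**While** there is an active arc **do**

1. Choose an active arc $(s,w)$ with $\ell_w$ least. Call $k=\ell_w$ the *level* of this merger.
2. Set $\ell_v\leftarrow\max\{\ell_v,k+1\}$ for every strong node $v$.
3. Call **merge** $(s,w)$.

Labels plainly never decrease.

**Lemma 3.** *(i) After the relabeling for a merger $(s,w)$ of level $k$, we have $\ell_s=k+1$. (ii) The head of an active arc has label at most $n-1$.*

**Proof.** (i) Otherwise $s$ was strong at an earlier merger of level $j>k$. At that time either $w$ was strong and received a label above $j$, or $(s,w)$ was active and $\ell_w\ge j$ by the rule. Both contradict $\ell_w=k$.

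(ii) The labels of the two ends of a forest arc differ by at most 1. This holds initially, and by (i) when an arc enters. It persists because the two ends lie in one branch and are relabeled together. A weak root has never been strong, so its label is 1. The head of an active arc lies in a weak branch with at most $n-1$ nodes, and the bound follows. ∎

**Remark.** *The text of [9] describes the relabeling for the merging branch only, while the proof there applies it to all strong nodes. The two versions make the same choices. If a strong branch merges at level $k$, then by (i) every merger it waited through had level at most $k$. Its own relabeling therefore subsumes those it received while waiting. A node turns weak only in a merger of its own branch, so the two versions agree on the labels of weak nodes, and the choice of arc depends only on these.*

### 6.2. Counting Mergers

**Lemma 4.** *No arc is used for two mergers of the same level.*

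**Proof.** Let $(s,w)$ be used at level $k$, and call a node *high* if its label exceeds $k$. By Lemma 3(i), the relabeling for any merger leaves every strong node with a label at least as large as those of both ends of the merger arc. Hence

$$\text{a merger whose arc has a high end makes every strong node high.} \tag{3}$$

We claim that, until $w$ becomes high, $(s,w)$ is an upward arc of the forest and all nodes of $T_s$ are high. This is true when $s$ is attached to $w$. Splits preserve it, since they delete only downward arcs and can only shrink $T_s$.

Now consider the arc of a later merger. If neither of its ends is in $T_s$, the rerooting and attachment affect neither $(s,w)$ nor $T_s$. If its head is in $T_s$, the nodes that join $T_s$ are strong, and so are high by (3). If its tail is in $T_s$, then $w$ is strong and becomes high by (3). This proves the claim.

A forest arc is not active, so $(s,w)$ cannot be used again until $\ell_w>k$. ∎

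**Corollary 1.** *There are at most $m(n-1)$ mergers and at most $(m+1)(n-1)$ splits.*

**Proof.** By Lemma 3(ii) there are at most $n-1$ levels. Each split deletes an arc that was either in the initial forest or added by a merger. ∎

### 6.3. Selecting the Mergers

Call the nodes and arcs of $G$ *items*, and give each a *key*. The key of a node is its label. The key of an arc is a counter that starts at $3/2$. An arc counts as a *strong item* when its tail is strong, and a node when it is itself strong.

**Procedure least key**
**While** some strong item has key less than $n$ **do**

1. Take a strong item of least key.
2. If it is an arc $(s,w)$ with key $\ell_w+\frac12$, call **merge** $(s,w)$. Otherwise add 1 to its key.

**Lemma 5.** *The mergers made by **least key** form a complete run of **lowest label**. There are at most $(n+m)(n-1)$ increments.*

**Proof.** The key of an arc $(u,v)$ never exceeds $\ell_v+\frac12$, because it is not incremented when equality holds.

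Suppose that the procedure merges along $(s,w)$, with $\ell_w=k$. All strong items then have key at least $k+\frac12$. So all strong nodes have label at least $k+1$, and $w$ is weak. Moreover, every active arc has a head of label at least $k$. Thus $(s,w)$ is a choice allowed by the rule.

Since the preceding merger, or since the start, the set of strong items has not changed, so their least key has not decreased. Every node incremented in this period therefore had label at most $k$ before the increment. The net effect on the labels is exactly $\ell_v\leftarrow\max\{\ell_v,k+1\}$ for all strong $v$, as the rule requires.

By Lemma 3(ii), an active arc is a strong item with key at most $n-\frac12$, so the procedure does not stop while one exists. Finally, each key is incremented at most $n-1$ times. ∎

### 6.4. Performing the Mergers

We use the dynamic trees of Sleator and Tarjan [15], as extended by Goldberg, Grigoriadis and Tarjan [6]; see also [1, 16].

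**Fact.** *Consider a rooted forest on $N$ vertices, with a key at each vertex and two values $g(u,v)$, $g(v,u)$ on each edge $[u,v]$. Each of the following takes $O(\log N)$ amortized time, using only additions, subtractions and comparisons of keys and values:*

*(a) Link two trees, cut an edge, reroot a tree, or find the root of a vertex.*

*(b) On the path from a given vertex to its root, find the least value $g(v,p(v))$ and an edge attaining it, or subtract a given $\theta$ from each $g(v,p(v))$ and add it to each $g(p(v),v)$.*

*(c) Change a key, or find a vertex of least key in a given tree.*

Part (c) can be had separately and simply, by keeping an Euler tour of each tree in a balanced search tree with subtree minima [16].

We store the LG forest in this structure, and record the excesses separately. A forest arc $(u,v)$ with flow $f$ has $g(v,u)=f$ and $g(u,v)=C-f$, where $C>2\sum_v|b_v|$. No flow or excess exceeds $\sum_v|b_v|$, so $C-f$ behaves as $\infty$, and $g(v,p(v))$ is the capacity of Section 4.3.

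Step 1 of **merge** is one rerooting and one link. Step 2 is replaced by the following.

**Procedure push** $(x)$

1. Let $z$ be the root of the tree containing $x$. Let $c$ be the least capacity on the path from $x$ to $z$, with $c=\infty$ if $x=z$.
2. Send $\theta=\min\{c,e(x)\}$ units from $x$ to $z$, updating $e(x)$ and $e(z)$.
3. If $\theta=c$, cut the arc that had capacity $c$ and return to step 1.

**Lemma 6.** *Procedure **push** produces the same forest and flow as step 2 of **merge**. It makes one pass per split, plus one.*

**Proof.** Let $c_j$ be the least of $c_0,\dots,c_q$, which is unique by Lemma 1. By the same lemma, if $j=0$ there is no split and $c_0$ units cross every arc. The first pass does exactly this and stops.

If $j\ge1$, the $j$th arc is the last one split. Exactly $c_j$ units cross it and every later arc, and at least $c_j$ units cross each earlier arc. The first pass sends these $c_j$ units and cuts the $j$th arc. What remains is the same task on $v_0,\dots,v_{j-1}$, with $c_0,\dots,c_{j-1}$ all reduced by $c_j$. This reduction changes no comparison, so induction on the length of the path completes the proof. ∎

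**Theorem 1.** *Let $G$ have $n$ nodes, $m$ arcs and real node weights, with the conventions of Section 2.1. From any normalized forest, and however ties are broken, the lowest label algorithm finds a maximum closure after at most $m(n-1)$ mergers. Implemented by **least key** and **push**, it finds a maximum closure, and a minimum cut and maximum flow of the closure graph, in $O(mn\log n)$ time.*

**Proof.** The first statement follows from Corollary 1 and Lemma 2.

For the second, represent each arc of $G$ by an extra leaf, attached to its tail and carrying its key. The items belonging to a branch are then the vertices of one dynamic tree, and $N=n+m=O(n^2)$. Setting up takes $O(m\log n)$ time.

Keep the strong roots in a heap, ordered by the least key in their trees. The top of the heap supplies a strong item of least key, together with its root $x$. An increment changes one heap entry. A merger removes $x$, inserts one root per split, and inserts the formerly weak root if it has become strong.

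By the Fact and Lemma 6, each increment, merger and split therefore costs $O(\log n)$ amortized time. By Lemma 5 and Corollary 1, there are $O(mn)$ of them. Lemma 2 supplies the flow in $O(n)$ further steps. ∎

## 7. CONCLUSIONS

The $O(mn\log n)$ bound for the lowest label algorithm can be proved without tracking the order of labels within a branch. It suffices to follow the subtree below one merger arc, to select by least key, and to split at path minima. We have treated a single instance on a closure graph. The parametric algorithms of [9] and the extension to general capacities [10] are outside the scope of this paper.
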